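# Normalized Nash Equilibria for Every Scaling Vector in Strongly Monotone Games with One Coupling Constraint: Inexact-ADMM Convergence and Optimal Complexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a normalized Nash equilibrium, the players value a coupling constraint in proportions fixed by a scaling vector $r$. Le Cadre, Mou and Höschle proposed a parametrized Inexact-ADMM for these equilibria and stated that it converges for every $r$ in concave games. We show that this statement is false as written. The usual monotone-operator theory applies only when the $r$-weighted pseudo-gradient is monotone. We remove this restriction on $r$ for games with compact convex strategy sets, a Lipschitz and strongly monotone pseudo-gradient, and one separable, convex, Lipschitz shared constraint satisfying Slater's condition. With a repaired price update, Inexact-ADMM converges for every $r$, using constant parameters that do not depend on $r$. With one private constraint per player, the limit is an equilibrium once the right-hand sides are shifted by amounts that sum to zero. We then determine how many pseudo-gradient evaluations are needed to reach a small residual $\varepsilon$. Let $\kappa\ge2$ be the condition number and $R=\max_n r_n/\min_n r_n$. If $R>(\kappa+1)/(\kappa-1)$, the worst case over all dimensions is $\Theta(\kappa\log^2(1/\varepsilon))$, even for randomized algorithms. Below this threshold, $O(\log(1/\varepsilon))$ evaluations suffice. Regularized variants handle merely monotone games.

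## 1 Introduction

### 1.1 Context of the Problem

Players who share a limited resource need not value it equally, so a generalized Nash equilibrium (GNE) is rarely unique. Rosen's normalized Nash equilibria (NNEs) [1] organize this multiplicity: player $n$ faces the price $\lambda/r_n$, where $\lambda$ is common and $r$ is prescribed. The choice $r=\mathbf 1$ gives the variational equilibrium (VE).

A coordinator who explores the equilibrium set by varying $r$ needs an algorithm that works for every $r$. This is the claim made for the parametrized Inexact-ADMM (I-ADMM) in Theorem 1 of Le Cadre, Mou and Höschle [2]. The difficulty is that unequal weights can destroy monotonicity. Even in a strongly monotone game, the NNEs for a single $r$ can form a disconnected set.

### 1.2 Related Work Review

Rosen [1] proved uniqueness of the NNE, and convergence of gradient dynamics, when the $r$-weighted game is diagonally strictly concave. I-ADMM was developed for games by Salehisadaghiani, Shi and Pavel [3, 4]. The closest recent convergence results are those of Li, Pavel, Antsaklis and Lin [5], for a fully distributed primal-dual method, and of Jia, Schaller and Xu [6], for a relaxed I-ADMM with a price coordinator. Both allow several constraints, assume strong monotonicity and compute the VE. Such methods reach another $r$ through the weighted game, which must then be monotone as well. For full-dimensional strategy sets, this holds for all $r$ only when the players' marginal utilities are decoupled (Proposition 2).

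Nabetani, Tseng and Fukushima [7] obtain non-variational equilibria from families of variational inequalities. Yin, Hong and Elia [8] obtain them by dropping multiplier consensus, so that the limit depends on the initialization rather than on prescribed ratios. Hall, Nax and Bolognani [9] base fair equilibrium selection on the NNEs of a game with a single coupling constraint, which is the setting studied here.

Several of our tools are borrowed. The signed price is Robinson's normal-map device [10]. The slow price update is a form of low-gain integral control, which Simpson-Porco [11] analyzes for a strongly monotone steady-state map. Invariant cones are an established way to show that dynamics are essentially one-dimensional [12]. Our faster algorithm combines Tseng's method [13] with bisection on a multiplier, as used in optimization by Xu [14]. The idea of a lower bound from nested searches comes from the work of Etessami, Papadimitriou, Rubinstein and Yannakakis on Tarski fixed points [15], and we combine it with hidden zero-chains [16]. The residual error bound and Tikhonov regularization are classical [17].

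### 1.3 Contributions

We first give two counterexamples to Theorem 1 of [2] (Proposition 1). Our positive results concern concave games with compact convex strategy sets, Lipschitz data, one scalar coupling constraint per player that separates off a convex own term, and a Slater-type condition.

1. If the game is strongly monotone, a repaired parametrized I-ADMM converges for **every** $r$, from every initialization, with parameters independent of $r$ (Theorem 1). Its best residual after $t$ iterations is $o(1/t)$, and convergence is linear for almost every capacity level. For a shared constraint the limit is an NNE. For private constraints it is an NNE after zero-sum shifts of the right-hand sides.
2. For strongly monotone games with $\kappa\ge2$ and $R>(\kappa+1)/(\kappa-1)$, the dimension-free evaluation complexity is $\Theta(\kappa\log^2(1/\varepsilon))$ as $\varepsilon\to0$ (Theorems 2 and 3). Above this threshold no algorithm has a uniform linear rate, whereas below it one does.
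3. For merely monotone games, $O(\varepsilon^{-1}\log^2(1/\varepsilon))$ evaluations suffice for every $r$. With affine constraints, a slower procedure converges to the equilibrium nearest to a target, for almost every target (Theorem 4).

To our knowledge, neither a valid all-$r$ convergence theorem for I-ADMM nor this complexity was previously known.

### 1.4 Organization of the Paper

Section 2 states the problem and the counterexamples. Section 3 gives two reformulations. Section 4 treats I-ADMM, Section 5 treats complexity and merely monotone games, and Section 6 concludes. The longer proofs are in the Appendix.

## 2 Problem Statement

There are $N\ge2$ players. Player $n$ chooses $x_n\in X_n\subset\mathbb R^{m_n}$ to solve
$$\max_{x_n\in X_n}\ \Pi_n(x_n,x_{-n})\quad\text{s.t.}\quad K_n(x_n,x_{-n})\le0, \tag{1}$$
where $K_n$ is real-valued. Put
$$X=\prod_nX_n\subset\mathbb R^m,\qquad F_n=-\nabla_{x_n}\Pi_n,\qquad F=(F_n)_n,\qquad \bar K=\frac1N\sum_nK_n.$$
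We write $|\cdot|$ for the Euclidean norm and $[p]_+=\max\{p,0\}$. The players communicate over a connected undirected graph, in which player $n$ has neighbor set $\Gamma_n$ and degree $d_n$.

**Assumption 1.** Each $X_n$ is non-empty, compact and convex. Each $\Pi_n$ is concave and differentiable in $x_n$, and $F$ is $L$-Lipschitz on $X$.

**Assumption 2.** We have $K_n(x)=k_n(x_n)+\hat k_n(x_{-n})$ with $k_n$ convex. The functions $k_n$ and $K_n$ are $L_K$-Lipschitz, and $\bar K<0$ on $X^0=\prod_n\arg\min_{X_n}k_n$.

**Assumption 3.** There is $\mu>0$ with $\langle F(x)-F(y),x-y\rangle\ge\mu|x-y|^2$ on $X$. We put $\kappa=L/\mu$.

The form of $K_n$ includes the linear private constraints of [2]. We call the constraint *shared* if all $K_n$ equal one function $K$. Then $K-\sum_nk_n$ is constant, and the last part of Assumption 2 is Slater's condition. Outside $X$, we evaluate $F$ and $K_n$ through extensions with the same Lipschitz constants, for instance by projecting the argument onto $X$.

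### 2.1 Solution Concept

Only the ratios of the scaling factors matter, so we take $r\in[1,\infty)^N$. Put $R=\max_nr_n/\min_nr_n$.

**Definition 1.** A pair $(x,\lambda)\in X\times\mathbb R_+$ is an *$r$-equilibrium* if each $x_n$ maximizes $\Pi_n(\cdot,x_{-n})-(\lambda/r_n)K_n(\cdot,x_{-n})$ on $X_n$, and
$$\bar K(x)\le0,\qquad\lambda\bar K(x)=0.$$

For a shared constraint this is exactly Rosen's NNE, and $x$ is a GNE of (1). For private constraints, every NNE of (1) is an $r$-equilibrium. Conversely, an $r$-equilibrium is an NNE of the game with constraints $K_n\le\Psi_n^*$, where the constants $\Psi_n^*=K_n(x)-\bar K(x)$ sum to zero.

To measure accuracy, put
$$f(y)=\sum_n\frac{k_n(y_n)}{r_n},\qquad P_\lambda(v)=\arg\min_{y\in X}\Big\{\tfrac12|y-v|^2+\lambda f(y)\Big\},$$
$$\operatorname{res}(x,\lambda)=|x-P_\lambda(x-F(x))|+|\min\{\lambda,-\bar K(x)\}|.$$
This residual is continuous and vanishes exactly at $r$-equilibria.

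*Remark 2.1.* It is enough that Assumption 3 hold for the utilities $w_n\Pi_n$, for one positive vector $w$. Our results then apply to these utilities, with a scaling vector proportional to $(r_n/w_n)_n$. Thus the strong form of Rosen's condition at one weight vector gives access to all scaling vectors.

### 2.2 Limits of the Earlier Statement

Theorem 1 of [2] assumes Assumption 1, linear $K_n$, a non-empty feasible set and sufficiently large proximal parameters. It asserts convergence to a GNE of (1).

**Proposition 1.** *Under these hypotheses:*

*(a) a GNE may fail to exist, even if Assumptions 2 and 3 also hold;*

*(b) there is a game with $K_1=K_2=0$ in which, for every penalty $\rho>0$ and all sufficiently large equal proximal parameters, the algorithm of [2] does not converge to an equilibrium from a suitable initialization.*

*Proof.* For (a), take $X_1=[-3,-1]$, $X_2=[2,3]$, $\Pi_n=-x_n^2/2$, $K_1=x_1$ and $K_2=x_1+x_2$. Both constraints are strict on $X^0=\{(-3,2)\}$. Player 1 always chooses $-1$, which leaves player 2 without a feasible strategy. Part (b) is proved in Appendix A.3. ∎

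So private constraints require a weaker conclusion, such as Definition 1, and I-ADMM requires more than concavity.

## 3 Reformulations of the Equilibrium Problem

### 3.1 Reformulation as a Weighted Variational Inequality

Let $D=\operatorname{diag}(r_nI_{m_n})$. For a shared constraint, the NNEs solve the variational inequality with mapping $DF$ on $X\cap\{K\le0\}$. The following elementary proposition shows how far this classical reformulation goes.

**Proposition 2.** *Let Assumptions 1–3 hold, with a shared constraint.*

*(a) If $(R-1)/(R+1)<1/\kappa$, then $DF$ is strongly monotone, and $O(\log(1/\varepsilon))$ evaluations of $F$ give a residual at most $\varepsilon$.*

*(b) If $X$ has non-empty interior and $DF$ is monotone for every $r$, then each $F_n$ depends only on $x_n$.*

*Proof.* (a) We have $\|D/\min_nr_n-\frac{R+1}2I\|\le\frac{R-1}2$, and $(R+1)\mu>(R-1)L$. Hence $DF$ is strongly monotone, and
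$$x\mapsto x^+=\operatorname{proj}_{X\cap\{K\le0\}}(x-\alpha DF(x))$$
is a contraction for small $\alpha>0$. Let $\alpha\lambda$ be a multiplier of $K$ in this projection. Complementarity holds at $x^+$, and
$$x^+=P_\lambda\big(x^+-F(x)-(\alpha D)^{-1}(x^+-x)\big).$$
Thus $\operatorname{res}(x^+,\lambda)\le(L+1/\alpha)|x^+-x|$, which decays geometrically.

(b) Letting $r_n\to\infty$ gives $\langle F_n(x)-F_n(y),x_n-y_n\rangle\ge0$ on $X$. Take $y_n$ interior and $x_n=y_n+\tau v$, divide by $\tau$, and let $\tau\downarrow0$. Since $v$ is arbitrary, $F_n(y_n,x_{-n})=F_n(y)$. Continuity extends this to all $y_n$. ∎

### 3.2 Reformulation as a Scalar Equation

For $p\in\mathbb R$, let $\xi(p)\in X$ solve
$$\langle F(\xi),y-\xi\rangle+[p]_+\big(f(y)-f(\xi)\big)\ge0\qquad\forall y\in X. \tag{2}$$
A solution exists by Brouwer's theorem applied to $x\mapsto P_{[p]_+}(x-F(x))$. It is unique under Assumption 3. Define
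$$g(p)=\bar K(\xi(p))+[-p]_+.$$
A positive $p$ represents a price, and a negative $p$ represents unused capacity. If $g(p)=0$, then $(\xi(p),[p]_+)$ is an $r$-equilibrium.

**Lemma 1.** *Under Assumptions 1–3:*

*(a) $\xi$ is $\sqrt NL_K/\mu$-Lipschitz, and $g$ is Lipschitz with constant $L_g=1+\sqrt NL_K^2/\mu$.*

*(b) There are $p_{\rm lo}<0<p_{\rm hi}$ with $g>0$ on $(-\infty,p_{\rm lo}]$ and $g<0$ on $[p_{\rm hi},\infty)$. They depend on $F$ only through a bound on $\max_X|F|$.*

*(c) For $x\in X$, $p\in\mathbb R$ and $\lambda\ge0$,*
$$\operatorname{res}(x,[p]_+)\le(2+L+L_K)|x-\xi(p)|+|g(p)|,\qquad |x-\xi(\lambda)|\le\frac{1+L}\mu\operatorname{res}(x,\lambda).$$

*Proof.* (a) Adding (2) at $p$ and $p'$ gives
$$\mu|\xi(p)-\xi(p')|^2\le|p-p'|\,|f(\xi(p))-f(\xi(p'))|.$$
The function $f$ is $\sqrt NL_K$-Lipschitz because $r_n\ge1$.

(b) Take $p_{\rm lo}=\min_X\bar K-1$. For $p>0$, inequality (2) gives
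$$f(\xi(p))-\min_Xf\le p^{-1}\max_X|F|\operatorname{diam}X.$$
Since $X^0=\arg\min_Xf$, compactness gives $\eta>0$ with $\bar K<0$ on $\{x\in X:f(x)\le\min_Xf+\eta\}$. This yields $p_{\rm hi}$.

(c) The map $x\mapsto x-P_{[p]_+}(x-F(x))$ is $(2+L)$-Lipschitz and vanishes at $\xi(p)$. Also $\min\{[p]_+,[-p]_+\}=0$. These facts give the first bound. For the second, put $v=x-P_\lambda(x-F(x))$ and $\xi=\xi(\lambda)$. Adding the two optimality conditions gives
$$\langle v-F(x)+F(\xi),\,x-\xi-v\rangle\ge0.$$
Hence $\mu|x-\xi|^2\le(1+L)|v||x-\xi|$. ∎

Above the threshold of Proposition 2, $g$ can have any Lipschitz shape, up to scale.

**Example 1.** Suppose $\chi=(R-1)/(R+1)>1/\kappa$. Take two players with $X_1=X_2=[-2,2]$ and $r=(1,R)$. Define an orthonormal basis and coordinates by
$$a=\frac{(1,\sqrt R)}{\sqrt{1+R}},\qquad a^\perp=\frac{(-\sqrt R,1)}{\sqrt{1+R}},\qquad y=\langle a,x\rangle,\qquad s=\langle a^\perp,x\rangle.$$
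The shared constraint is $K(x)=y\le0$.

The unit vector $-\sqrt RD^{-1}a$ has inner product $\chi$ with $a^\perp$. Choose $\ell\in(\mu/\chi,L)$, and let $M$ be $\ell$ times the rotation taking $a^\perp$ to this unit vector. Then $\|M\|=\ell<L$ and $\langle Mv,v\rangle=\ell\chi|v|^2$, with $\ell\chi>\mu$. Moreover,
$$DMa^\perp=-\ell\sqrt R\,a,\qquad\langle DMa,a^\perp\rangle=\ell\sqrt R. \tag{3}$$
The second identity follows from the first and $\det(DM)=\ell^2R$.

Let $F(x)=M(x-\phi(s)a)$, where $|\phi|\le1$ and $\phi$ has a small Lipschitz constant. Integrating $-F_n$ in $x_n$ defines a game satisfying Assumptions 1–3. By (3),
$$F(x)+pD^{-1}a=M\Big(\Big(s-\frac p{\ell\sqrt R}\Big)a^\perp+(y-\phi)a\Big). \tag{4}$$
Thus $g(p)=\phi(p/(\ell\sqrt R))$ for $0\le p\le\ell\sqrt R$. In particular, there can be any number of isolated NNEs for the same $r$.

## 4 Algorithmic Formulation

### 4.1 Parametrized Inexact-ADMM with a Signed Price

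Player $n$ holds an estimate $x^n\in\mathbb R^m$ of the joint strategy, whose own block is $x^n_n=x_n$. She also holds a price $p_n\in\mathbb R$ and consensus multipliers $\Phi^n\in\mathbb R^m$ and $\Psi_n\in\mathbb R$. Let $\mathcal L$ be the graph Laplacian, so that $(\mathcal L\mathbf x)^n=\sum_{j\in\Gamma_n}(x^n-x^j)$, and likewise for $\mathbf p=(p_n)_n$. A superscript $+$ denotes the next iterate.

**Algorithm 1** (parameters $\rho,\beta_n,\sigma>0$).

(i) *Initialization.* Choose $x^n\in X$ and $p_n\in\mathbb R$. Set $\Phi^n=0$ and $\Psi_n=0$.

(ii) *Communication.* At each iteration, player $n$ sends $(x^n,p_n)$ to her neighbors.

(iii) *Update.* She then computes
$$\Phi^{n+}=\Phi^n+\rho(\mathcal L\mathbf x)^n,\qquad\Psi_n^+=\Psi_n+\sigma(\mathcal L\mathbf p)_n,$$
$$x_n^+=\arg\min_{y\in X_n}\Big\{\langle F_n(x^n)+\Phi^{n+}_n,y\rangle+\frac{[p_n]_+}{r_n}k_n(y)+\frac{\beta_n}2|y-x_n|^2+\rho\sum_{j\in\Gamma_n}\Big|y-\frac{x_n+x^j_n}2\Big|^2\Big\},$$
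$$x^{n+}_{-n}=x^n_{-n}-\frac1{2d_n}\Big((\mathcal L\mathbf x)^n_{-n}+\frac{\Phi^{n+}_{-n}}\rho\Big),$$
$$p_n^+=p_n-\frac1{2d_n}\Big((\mathcal L\mathbf p)_n+\frac{\Psi_n^+-K_n(x^n)-[-p_n]_+}\sigma\Big).$$

For linear constraints, the strategy and estimate updates are those of [2], evaluated at the multiplier $[p_n]_+/r_n$. The price update differs in three ways. It acts on a signed common price, which enforces complementarity. It has its own penalty $\sigma$. It uses only current estimates. Each iteration takes one gradient evaluation per player and one exchange with neighbors, and $r_n$ is needed only by player $n$.

### 4.2 Convergence for Every Scaling Vector

**Theorem 1.** *Let Assumptions 1–3 hold. For every $\rho>0$ there is $\beta_0$, and for all $\beta_n\ge\beta_0$ there is $\sigma_0$, such that the following holds for every $\sigma\ge\sigma_0$, every $r\in[1,\infty)^N$ and every initialization. The thresholds depend only on $\mu,L,L_K$, the graph and the parameters chosen before them.*

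*(a) There is an $r$-equilibrium $(x^*,[p^*]_+)$ such that, for every $n$,*
$$x^n(t)\to x^*,\qquad p_n(t)\to p^*,\qquad\Psi_n(t)\to K_n(x^*)-\bar K(x^*).$$
*If the constraint is shared, $x^*$ is an NNE of (1) with scaling vector $r$.*

*(b) For every $n$, $\sum_t\operatorname{res}(x(t),[p_n(t)]_+)<\infty$. Hence the smallest residual among the first $t$ iterates is $o(1/t)$.*

*(c) Fix $r$ and replace every $K_n$ by $K_n-c$. For almost every $c$ for which Assumption 2 holds, every run converges at a geometric rate, which may depend on the run.*

*Proof.* See Appendices A.1 and A.2. ∎

The proof does not use the distance to a chosen equilibrium. It shows that either all errors decay geometrically, or the mean price eventually moves in one direction. The restriction to a single price cannot simply be dropped.

**Proposition 3.** *There are a four-player game satisfying Assumptions 1 and 3, with two shared linear constraints and a Slater point, a vector $r$ and an initialization with the following property. For every $\rho>0$, all large $\beta_n$ and then all large $\sigma$, Algorithm 1 run with one price per constraint does not converge.*

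*Proof.* See Appendix A.3. ∎

## 5 Optimal Complexity of Normalized Equilibria

### 5.1 A Bisection Algorithm

A faster worst-case rate is possible if the players relay their strategies and constraint values through the graph. Each evaluation of $F$ then costs a number of rounds proportional to the graph diameter. We assume that $\mu$, $L$, $L_K$, $\operatorname{diam}X$ and the interval of Lemma 1(b) are known.

**Algorithm 2.** Start with $I=[p_{\rm lo},p_{\rm hi}]$. In stage $i=1,2,\dots$, put $\varepsilon_i=2^{-2^i}$ and repeat the following steps.

(i) Let $p$ be the midpoint of $I$ and $\alpha=1/(2L)$. From any $x\in X$, perform $\lceil6\kappa[\ln(\operatorname{diam}X/\varepsilon_i)]_+\rceil$ steps of Tseng's method:
$$y=P_{\alpha[p]_+}(x-\alpha F(x)),\qquad x\leftarrow\operatorname{proj}_X\big(y-\alpha(F(y)-F(x))\big). \tag{5}$$

(ii) Put $\hat g=\bar K(x)+[-p]_+$. If $|\hat g|\le L_K\varepsilon_i$ or $|I|\le\varepsilon_i$, announce $(x,[p]_+)$ and end the stage.

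(iii) Otherwise, keep the right half of $I$ if $\hat g>0$ and the left half if $\hat g<0$.

**Theorem 2.** *Under Assumptions 1–3, for every $r$, the announced pairs converge to an $r$-equilibrium. For $\varepsilon\le\varepsilon_0$, a pair with residual at most $\varepsilon$ is announced within $70\kappa\ln^2(1/\varepsilon)$ evaluations of $F$, and all later pairs also have residual at most $\varepsilon$. Here $\varepsilon_0>0$ depends only on $N,\mu,L,L_K,\operatorname{diam}X$ and $p_{\rm hi}-p_{\rm lo}$.*

*Proof.* Put $\xi=\xi(p)$ and $w=y-\alpha(F(y)-F(x))$. The optimality of $y$, inequality (2) and Assumption 3 give $\langle x-w,y-\xi\rangle\ge\alpha\mu|y-\xi|^2$. Hence
$$\begin{aligned}|w-\xi|^2&=|x-\xi|^2-|x-y|^2+|w-y|^2-2\langle x-w,y-\xi\rangle\\&\le|x-\xi|^2-\tfrac34|x-y|^2-\kappa^{-1}|y-\xi|^2\le\Big(1-\frac1{3\kappa}\Big)|x-\xi|^2.\end{aligned}$$
Step (i) therefore ends with $|x-\xi(p)|\le\varepsilon_i$ and $|\hat g-g(p)|\le L_K\varepsilon_i$. Every sign used in step (iii) is correct, so $I$ always contains a zero of $g$.

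At an announcement, $|g(p)|\le\max\{2L_K,L_g\}\varepsilon_i$. By Lemma 1(c), the residual is at most $C\varepsilon_i$, where $C=2+L+3L_K+L_g$. The midpoints of the nested intervals converge to some $p^*$. Thus $g(p^*)=0$, and the announced strategies converge to $\xi(p^*)$.

For large $i$, the first $i$ stages use at most
$$2\Big\lceil6\kappa\ln\frac{\operatorname{diam}X}{\varepsilon_i}\Big\rceil\Big(i+1+\log_2\frac{p_{\rm hi}-p_{\rm lo}}{\varepsilon_i}\Big) \tag{6}$$
evaluations. For small $\varepsilon$, the first $i$ with $C\varepsilon_i\le\varepsilon$ satisfies $\varepsilon_i>(\varepsilon/C)^2$. So (6) is at most $(48/\ln2+o(1))\kappa\ln^2(1/\varepsilon)$, and $48/\ln2<70$. ∎

### 5.2 A Matching Lower Bound

One might hope to remove a logarithm by reusing work between prices. The next theorem shows that no method can do so, even a centralized one.

**Theorem 3.** *Let $0<\mu<L$ and $R>(\kappa+1)/(\kappa-1)$. There is $c_\kappa>0$, with $c_\kappa=1/3200$ for $\kappa\ge2$, such that for every sufficiently small $\varepsilon$ there is a finite family of four-player games with the following properties.*

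*(a) The games satisfy Assumptions 1–3 with constants $\mu$ and $L$. They have the same single shared linear constraint and the same strategy sets: two copies of $[-2,2]$ and two unit balls, whose dimensions depend on $\varepsilon$.*

*(b) Let $r=(1,R,1,1)$. Suppose a randomized algorithm accesses the utilities only by evaluating $F$ on $X$, and on each game returns a pair with residual at most $\varepsilon$ with probability at least $2/3$. Then it makes at least $c_\kappa\kappa\ln^2(1/\varepsilon)$ evaluations in the worst case.*

*Proof.* See Appendix A.4. ∎

In these families, the quantities that determine $\varepsilon_0$ in Theorem 2 are bounded independently of $\varepsilon$. For $\kappa\ge2$, the two bounds therefore match up to an absolute constant. Proposition 2(a) shows that the threshold on $R$ cannot be lowered.

### 5.3 Merely Monotone Games and Equilibrium Selection

**Theorem 4.** *Let Assumptions 1 and 2 hold, let $F$ be monotone, and fix any $r$. Let $Z_r$ be the set of strategy profiles of $r$-equilibria.*

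*(a) A pair with residual at most $\varepsilon$ can be computed with $O(\varepsilon^{-1}\ln^2(1/\varepsilon))$ evaluations of $F$.*

*(b) Suppose the $K_n$ are affine and $\nabla\bar K$ is known. For any target $x^\circ\in\mathbb R^m$, one can compute a sequence whose cluster points are points of $Z_r$ nearest to $x^\circ$. The sequence converges for almost every $x^\circ$, and for every $x^\circ\in Z_r$.*

*Proof.* See Appendix A.5. ∎

## 6 Conclusion

The convergence statement of [2] fails in its original generality. Under Assumptions 1–3, however, a repaired I-ADMM converges to an $r$-equilibrium for every $r$, with a single choice of parameters. Large price ratios have a precise cost: for $\kappa\ge2$ and $R>(\kappa+1)/(\kappa-1)$, the dimension-free complexity at high accuracy is $\Theta(\kappa\log^2(1/\varepsilon))$. We have not determined the complexity exactly at the threshold, or whether the logarithms in Theorem 4(a) are necessary.

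## Appendix

### A.1 A Tracking Lemma

Put
$$\bar p=\frac{\sum_nd_np_n}{\sum_nd_n},\qquad\gamma=\frac N{2\sigma\sum_nd_n},\qquad\Psi_n^*(p)=K_n(\xi(p))-\bar K(\xi(p)).$$

**Lemma 2.** *Under Assumptions 1–3, for every $\rho$ there is $\beta_0$ with the following property. For $\beta_n\ge\beta_0$, there are $q\in(0,1)$ and $C\ge L_g$, depending only on $\mu,L,L_K,\rho,(\beta_n)_n$ and the graph, such that every run with $\sigma\ge1$ admits numbers $e_t\ge0$ satisfying*
$$|x^n(t)-\xi(\bar p_t)|+|p_n(t)-\bar p_t|+\sigma^{-1}|\Psi_n(t)-\Psi_n^*(\bar p_t)|\le Ce_t\quad\forall n, \tag{7}$$
$$|\bar p_{t+1}-\bar p_t-\gamma g(\bar p_t)|\le\gamma e_t,\qquad e_{t+1}\le qe_t+C\gamma\big(|g(\bar p_t)|+e_t\big). \tag{8}$$

*Proof.* The identities $\sum_n\Phi^n=0$ and $\sum_n\Psi_n=0$ hold at every iteration.

*Step 1: the consensus recursions.* Let $\mathcal D'$ be a positive diagonal matrix, and let $\mathcal L'$ be symmetric with $0\preceq\mathcal L'\preceq2\mathcal D'$. Consider the map
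$$(v,\psi)\mapsto\big(v-\mathcal D'^{-1}(\mathcal L'v+\psi/2),\ \psi+\mathcal L'v\big). \tag{9}$$
In the variables $(\mathcal D'^{1/2}v,\mathcal D'^{-1/2}\psi)$, it splits into blocks
$$\begin{pmatrix}1-l&-1/2\\ l&1\end{pmatrix},$$
one for each eigenvalue $l\in[0,2]$ of $\mathcal D'^{-1/2}\mathcal L'\mathcal D'^{-1/2}$. The eigenvalues of a block have modulus $\sqrt{1-l/2}$.

Let $\mathcal D=\operatorname{diag}(d_n)$. By connectivity, (9) has spectral radius below one in two cases:

- $\mathcal L'$ and $\mathcal D'$ are obtained from $\mathcal L$ and $\mathcal D$ by deleting row and column $j$. Let $\mathcal A$ be the direct sum of these maps over $j$, acting on each coordinate of $\mathbb R^{m_j}$.
- $\mathcal L'=\mathcal L$ and $\mathcal D'=\mathcal D$, on the invariant subspace $\sum_nd_nv_n=\sum_n\psi_n=0$. Call this map $\mathcal A'$.

Choose inner-product norms $|\cdot|_*$ in which both maps have norm at most $\theta<1$. The number $\theta$ and the constants of equivalence with $|\cdot|$ depend only on the graph.

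*Step 2: strategies and estimates.* Put $\Delta=x^+-x$ and
$$\zeta=\big(x^n_j-x_j,\ \Phi^n_j/\rho\big)_{n\ne j},\qquad\omega=\big(\mathbf p-\bar p\mathbf 1,\ (\Psi-\Psi^*(\bar p))/\sigma\big).$$
The vector $\omega$ lies in the domain of $\mathcal A'$. Put $b_n=\beta_n+2\rho d_n$. The strategy update is
$$x_n^+=\arg\min_{y\in X_n}\Big\{\langle F_n(x)+\nu_n,y\rangle+\frac{[p_n]_+}{r_n}k_n(y)+\frac{b_n}2|y-x_n|^2\Big\}, \tag{10}$$
where $\nu_n=F_n(x^n)-F_n(x)+\Phi^n_n+2\rho(\mathcal L\mathbf x)^n_n$.

We have $\Phi^n_n=-\sum_{j\ne n}\Phi^j_n$. Also, $\zeta^+$ is obtained from $\mathcal A\zeta$ by subtracting $\Delta_j$ from each estimation error of block $j$. Therefore
$$|\nu|\le C_0|\zeta|_*,\qquad|\zeta^+|_*\le\theta|\zeta|_*+C_0|\Delta|, \tag{11}$$
with $C_0$ depending only on $L$, $\rho$ and the graph. Neither (10) nor (11) uses monotonicity.

Write $\xi=\xi(\bar p)$ and $W=\operatorname{diag}(b_nI_{m_n})$. Test the optimality condition of (10) at $\xi$, test (2) at $x^+$, and add. Since $r_n\ge1$,
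$$\langle W\Delta,x^+-\xi\rangle\le-\mu|x^+-\xi|^2+\big(L|\Delta|+|\nu|+L_K|\mathbf p-\bar p\mathbf 1|\big)|x^+-\xi|.$$
By Young's inequality and (11), there is $C_1$, independent of $(\beta_n)_n$, $\sigma$ and $r$, such that
$$|x^+-\xi|_W^2\le|x-\xi|_W^2-|\Delta|_W^2-\mu|x^+-\xi|^2+C_1\big(|\Delta|^2+|\zeta|_*^2+|\omega|_*^2\big),$$
$$|\zeta^+|_*^2\le\theta|\zeta|_*^2+C_1|\Delta|^2.$$
Put $C_2=(C_1+1)/(1-\theta)$ and $\beta_0=1+C_1+C_1C_2$. Define
$$\|(u,\zeta,\omega)\|^2=|u|_W^2+C_2|\zeta|_*^2+C_2|\omega|_*^2,\qquad E=\|(x-\xi,\zeta,\omega)\|.$$
Then
$$\|(x^+-\xi,\zeta^+,\mathcal A'\omega)\|^2\le E^2-\mu|x^+-\xi|^2-|\Delta|^2-|\zeta|_*^2-|\omega|_*^2\le q^2E^2 \tag{12}$$
for some $q<1$. The last step uses $|x-\xi|\le|x^+-\xi|+|\Delta|$.

*Step 3: prices.* The implied constants below have the dependence stated in the lemma. Put $h_n=K_n(x^n)+[-p_n]_+$. Lipschitz continuity gives
$$h_n=\Psi_n^*(\bar p)+g(\bar p)+O(E).$$
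Multiplying the price update by $d_n$ and summing over $n$ yields
$$\bar p^+-\bar p=\frac\gamma N\sum_nh_n=\gamma\big(g(\bar p)+O(E)\big).$$
The updates of $\mathbf p$ and $\Psi$ also give
$$\omega^+-\mathcal A'\omega=\Big(\frac{\mathcal D^{-1}(h-\Psi^*(\bar p))}{2\sigma}-(\bar p^+-\bar p)\mathbf 1,\ \frac{\Psi^*(\bar p)-\Psi^*(\bar p^+)}\sigma\Big).$$
By Lemma 1(a), both this vector and $\xi(\bar p^+)-\xi(\bar p)$ are $O(\gamma(|g(\bar p)|+E))$. The triangle inequality and (12) give
$$E^+\le qE+O\big(\gamma(|g(\bar p)|+E)\big).$$
Taking $e$ to be a sufficiently large constant multiple of $E$ proves (7) and (8). ∎

### A.2 Proof of Theorem 1

Choose $\sigma_0\ge1$ so that $C\gamma\le(1-q)/6$ for $\sigma\ge\sigma_0$. Write $g_t=g(\bar p_t)$, and consider the condition
$$e_t\le|g_t|/2. \tag{13}$$

*Case 1: (13) never holds.* Then $|g_t|<2e_t$, and (8) gives
$$e_{t+1}\le(q+3C\gamma)e_t\le\frac{1+q}2e_t.$$
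So $e_t$ and $g_t$ decay geometrically.

*Case 2: (13) holds at some time $t$.* By (8), $|\bar p_{t+1}-\bar p_t|\le\frac32\gamma|g_t|$. Since $g$ is $C$-Lipschitz,
$$|g_{t+1}-g_t|\le\frac{1-q}4|g_t|,\qquad e_{t+1}\le\frac{1+q}4|g_t|\le\frac12|g_{t+1}|.$$
Thus (13) persists, and $g_t$ never changes sign afterwards. If $g_t=0$, then $e_t=0$ and the state is stationary. If $g_t>0$, then from that time on
$$\bar p_{t+1}-\bar p_t\ge\gamma g_t/2,$$
while $\bar p_t<p_{\rm hi}$ by Lemma 1(b). Hence $g_t$ is summable, and so is $e_t$ by (13). The case $g_t<0$ is symmetric.

In both cases $\sum_t(|g_t|+e_t)<\infty$. By (8), $\bar p_t$ converges to some $p^*$, and $g(p^*)=0$. Now (7) proves (a), with $x^*=\xi(p^*)$.

Lemma 1 and (7) bound $\operatorname{res}(x(t),[p_n(t)]_+)$ by a constant times $|g_t|+e_t$, so the residuals are summable. The smallest of the first $t$ residuals is at most $2/t$ times the tail sum from $t/2$. This proves (b).

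For (c), the shift leaves $\xi$ unchanged and replaces $g$ by $g-c$. The Lipschitz function $g$ is differentiable outside a null set, and the image of that set is null. The image of $\{p:g'(p)=0\}$ is also null. For $c$ outside these two images, every possible limit satisfies $g'(p^*)\ne0$.

Case 1 already has a geometric rate. In Case 2 there is $\alpha>0$ such that eventually $|g(\bar p_t)-c|\ge\alpha|\bar p_t-p^*|$. Since $\bar p_t$ approaches $p^*$ monotonically,
$$|\bar p_{t+1}-p^*|\le(1-\gamma\alpha/2)|\bar p_t-p^*|.$$
By (13) and (7), the other variables converge geometrically too. ∎

### A.3 Proofs of Propositions 1(b) and 3

Identify $\mathbb R^2$ with $\mathbb C$.

*Proposition 1(b).* Let $X_1=X_2$ be the unit disc, and put
$$\Pi_1=\langle x_1,(1+\mathrm i)x_2\rangle,\qquad\Pi_2=\langle x_2,(1+\mathrm i)x_1\rangle.$$
Start both estimates at $(1,1)$. Since $K_n=0$, the strategy and estimate updates of [2] coincide with ours. Symmetry gives $x_1(t)=x_2(t)$. With $b=\beta_1+2\rho$, equation (10) becomes
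$$x_n^+=\operatorname{proj}_{X_n}\big(x_n+b^{-1}((1+\mathrm i)x_n-\nu_n)\big).$$
Initially $\zeta=0$. If $|\nu|\le1$ up to time $t$, then $|\Delta|\le4/b$ up to time $t$, and (11) gives
$$|\nu(t+1)|\le\frac{4C_0^2}{(1-\theta)b}.$$
For large $b$, it follows that $|\nu|\le1$ at all times.

If $|x_n|=1$, the point being projected then has inner product at least one with $x_n$, so $|x_n^+|=1$. The strategies stay in the closed set $\{x_1=x_2,\ |x_1|=1\}$. This set contains no equilibrium, because the best response to a unit vector is its rotation by $\pi/4$. ∎

*Proposition 3.* Take two copies of Example 1, each with its own constraint, so that $s,y,p\in\mathbb R^2$. Couple them by using the two components of
$$\phi(s)=\delta(\mathrm i+1-4|w|)w,\qquad w=s-(\tfrac12,\tfrac12).$$
For small $\delta$, Assumptions 1 and 3 hold. By (4), $g(p)=\phi(s)$ whenever $s=p/(\ell\sqrt R)\in[0,1]^2$.

The proofs of Lemma 1(a) and Lemma 2 apply to vector prices, with positive parts taken componentwise and larger constants. Start all players at a common price $p$ with $|w|=1/4$, and at the estimate $\xi(p)$. Then $e_0=0$.

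As long as the mean price satisfies $1/8\le|w|\le3/8$, inequalities (8) give $e_t=O(\gamma)$ and
$$\bar p^+-\bar p=\gamma\phi+O(\gamma^2).$$
The radial component of $\phi$ is $\delta(1-4|w|)|w|$. Near both boundary circles it points strictly into the annulus, so for small $\gamma$ the mean price never leaves the annulus. There $|\phi|\ge\delta/8$, so the price increments are bounded away from zero. ∎

### A.4 Proof of Theorem 3

We extend Example 1 by two players who hide the sign of $\phi$ at the ends of long chains of variables. Distant values of $s$ use different chains. We keep $a,a^\perp,s,y,M,D$ from that example and write $x_{12}=(x_1,x_2)$. The other notation is local to this subsection. Constants may depend on $\mu,L,R$, but not on $\varepsilon$.

*Step 1: construction.* Put
$$\bar c=\frac{L+\mu}2,\qquad q=\frac{\kappa-1}{\kappa+2},\qquad w=\lceil\kappa\rceil.$$
Then $\bar c(1-q)>\mu$ and $\bar c(1+q)<L$. Fix a small constant $\delta\in(0,1)$. For an even integer $d\ge16$, put
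$$H=wd,\qquad h=2^{-d},\qquad U_0=\delta q^Hh/8,\qquad\tau=U_0/H.$$

We use two trees, indexed by $\iota\in\{0,1\}$. At depth $j\in\{0,\dots,H\}$, tree $\iota$ has one node $v$ for each open interval
$$I_v=\iota h/2+2^{-\lfloor j/w\rfloor}(k,k+1),\qquad k=0,\dots,2^{\lfloor j/w\rfloor}-1.$$
The parent $v'$ of $v$ is the node of the same tree, at depth $j-1$, whose interval contains $I_v$. In each tree, the nodes whose intervals contain a given $s$ form a path from the root, possibly empty.

Each node has a block of variables $z_v\in\mathbb R^J$ and a hidden index $i_v\in\{1,\dots,J\}$. The integer $J$ is chosen in Step 4. For $v$ at depth $j$, put $B_v(s)=\delta q^j\operatorname{dist}(s,\mathbb R\setminus I_v)$ and
$$T_v(s,z)=\begin{cases}B_v(s)&\text{if $v$ is a root},\\ \min\{B_v(s),\ q[z_{v',i_{v'}}-\tau]_+\}&\text{otherwise.}\end{cases}$$
Let $T(s,z)$ have the entry $T_v(s,z)$ in position $(v,i_v)$ and zeros elsewhere. Let $U(s,z)$ be the largest $T_v(s,z)$ over all leaves. Then $0\le U\le h/2$.

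Call the intervals $2^{-d/2}[k,k+1)$, $k\in\mathbb Z$, *cells*. Let $s^*$ be the midpoint of a hidden cell contained in $[1/4,3/4)$. With $\operatorname{med}$ denoting the median, define
$$\phi(s,z)=\delta\Big(\operatorname{med}\{-U,\,s^*-s,\,U\}+[\tfrac18-s]_+-[s-\tfrac78]_+\Big),$$
$$F(x_{12},z)=\big(M(x_{12}-\phi(s,z)a),\ \bar c(z-T(s,z))\big).$$
Player 3 controls the blocks at even depths and player 4 those at odd depths, each within a unit ball. The shared constraint remains $y\le0$, so Assumption 2 holds.

The components of $T$ belonging to player 3 do not depend on her own variables, and likewise for player 4. So these two players have utilities that are quadratic in their own variables. Utilities for the two scalar players are obtained by integration.

*Step 2: regularity.* For fixed $s$, the non-zero $B_v(s)$ lie on at most two paths. Hence $T(s,\cdot)$ is $q$-Lipschitz, and
$$|T|\le\delta':=\delta\sqrt{2/(1-q^2)}.$$
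Between consecutive points of $(h/2)\mathbb Z$ these paths do not change, so $T(\cdot,z)$ is $\delta'$-Lipschitz there. By continuity, it is $\delta'$-Lipschitz on $\mathbb R$. The function $\phi$ is $4\delta$-Lipschitz.

It follows that, up to an error $O(\delta)|x-\tilde x|$, the difference $F(x)-F(\tilde x)$ equals
$$\Big(M(x_{12}-\tilde x_{12}),\ \bar c\big(z-\tilde z-T(s,z)+T(s,\tilde z)\big)\Big).$$
This vector has norm at most $\max\{\ell,\bar c(1+q)\}|x-\tilde x|$. Its inner product with $x-\tilde x$ is at least $\min\{\ell\chi,\bar c(1-q)\}|x-\tilde x|^2$. So Assumptions 1 and 3 hold for small $\delta$, independently of $d$ and $J$. We also require $\delta'<1$.

Given $s$, the unique equilibrium of players 3 and 4 is the fixed point $z(s)$ of $T(s,\cdot)$, which is interior. Since $qB_{v'}\ge B_v$, induction on the depth $j$ gives
$$z_{v,i_v}(s)\ge B_v(s)-j\tau.$$
Every $s\in[1/16,15/16]$ lies in a leaf interval of one of the two trees, at distance at least $h/4$ from its endpoints. Therefore
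$$U(s,z(s))\ge U_0\qquad\text{for }s\in[1/16,15/16]. \tag{14}$$

*Step 3: an accurate answer identifies the hidden cell.* Suppose $\operatorname{res}(x,\lambda)\le\varepsilon$, with $\varepsilon$ small. Let $(\hat s,\hat y,\hat z)$ be the coordinates of $\xi(\lambda)$. Then $\hat z=z(\hat s)$, and $|x-\xi(\lambda)|=O(\varepsilon)$ by Lemma 1(c).

The residual bound gives $y\le\varepsilon$, and either $\lambda\le\varepsilon$ or $|y|\le\varepsilon$. The point $\xi(0)$ has $s=0$ and $y=\phi(0,z(0))\ge\delta/8$. So Lemma 1(a) excludes $\lambda\le\varepsilon$, and $\hat y=O(\varepsilon)$.

Multiply the optimality conditions of players 1 and 2 at $\xi(\lambda)$ by $r_n$, test them at the point $\hat ya\in[-2,2]^2$, and add. The price term vanishes, and (3) gives
$$\hat s\big(\phi(\hat s,\hat z)-\hat y\big)\ge0.$$
If $|\hat s|\ge1$, then $\phi$ has the opposite sign to $\hat s$ and modulus at least $\delta/8$, a contradiction. So both scalar strategies are interior, and (4) gives $\phi(\hat s,\hat z)=\hat y=O(\varepsilon)$.

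The non-zero terms in $\phi$ all have the sign of $s^*-s$. Hence $\hat s\in[1/16,15/16]$, and (14) gives $\min\{U_0,|\hat s-s^*|\}=O(\varepsilon)$. Consequently there is a constant $C_*$ such that
$$U_0>C_*\varepsilon\quad\Longrightarrow\quad|s-s^*|<U_0. \tag{15}$$
In that case the output $s$ lies in the hidden cell.

*Step 4: each evaluation discovers at most two nodes.* Choose the hidden cell and all indices $i_v$ independently and uniformly. Fix the algorithm's random seed, and suppose it makes at most $Q\le Hd/32$ evaluations. Extend its behavior arbitrarily to impossible sequences of answers, within the same budget.

Consider a truncated oracle that maintains a set $S$ of nodes, initially empty. It answers a query after replacing $T_v$ by zero, in both $T$ and $U$, for every non-root $v$ whose parent is outside $S$. It then adds to $S$ all nodes whose resulting value $T_v$ is positive.

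The set $S$ is closed under taking parents. A newly added node must be the first node outside $S$ on one of the two paths determined by $s$. Hence $|S|\le2Q$ throughout.

The new set $S$ is determined by the query and the indices of the old set. The answer depends only on the query, on $s^*$ and on the indices of the new set. Thus, conditionally on $s^*$ and the past of the truncated run, the indices outside $S$ remain independent and uniform.

The true and truncated answers agree unless $z_{v,i_v}>\tau$ for some $v\notin S$. Since $|z|^2\le2$, at most $2/\tau^2$ coordinates of a query exceed $\tau$. The two runs therefore differ with probability at most $2Q/(\tau^2J)$. Taking $J\ge Hd/\tau^2$ makes this at most $1/4$.

*Step 5: too few comparisons are made.* Consider the truncated run with all indices fixed. Call a query *informative* if its truncated value of $U$ is positive. Whether a query is informative is determined by the query and $S$. The answer to any other query does not depend on $s^*$.

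If an informative query lies outside the hidden cell, then $|s-s^*|\ge h/2\ge U$. Its answer depends on $s^*$ only through the side on which the hidden cell lies.

Suppose the informative queries visit $k$ distinct cells. After each such query, $S$ contains a full root-to-leaf path whose intervals contain $s$. At depth at least $H/2$, an interval meets at most two cells. So $S$ contains at least $k/2$ nodes at each such depth, and
$$\frac H2\cdot\frac k2\le|S|\le2Q.$$
It follows that $k\le d/4$.

Until an informative query hits the hidden cell, the run is therefore described by a binary decision tree of depth at most $d/4$. Each vertex is labelled by the next new cell visited by an informative query, or by the cell of the output. Success requires the hidden cell to be one of these fewer than $2^{d/4+1}$ labels. There are $2^{d/2-1}$ equally likely hidden cells, so this has probability at most $2^{2-d/4}\le1/4$.

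Together with Step 4, the true run identifies the hidden cell with probability at most $1/2$. The same bound holds after averaging over the seed.

*Step 6: choice of $d$.* Let $d$ be the largest even integer with
$$U_0=\delta(q^w/2)^d/8>C_*\varepsilon.$$
Then $d\sim\ln(1/\varepsilon)/\ln(2q^{-w})$ as $\varepsilon\to0$. By (15) and Step 5, success probability $2/3$ on every game requires
$$Q>\frac{Hd}{32}\ge\frac{\kappa d^2}{32}.$$
This gives some $c_\kappa>0$ for every $\kappa>1$. For $\kappa\ge2$,
$$\ln(2q^{-w})\le\ln2+\frac{3(\kappa+1)}{\kappa-1}<10,$$
so $c_\kappa=1/3200$ is admissible. ∎

### A.5 Proof of Theorem 4

(a) Put $\eta=\varepsilon/(1+2\max_X|x|)$, and run Algorithm 2 on $F(x)+\eta x$ to residual $\varepsilon/2$. Since $P_\lambda$ is nonexpansive, the residual for $F$ is then at most $\varepsilon$. The condition number and the constant $C$ in the proof of Theorem 2 are both $O(1/\varepsilon)$. The initial interval can be chosen independently of $\varepsilon\le1$. The claim follows from (6).

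(b) Put $h(x,p)=\bar K(x)+[-p]_+$. A point $x$ belongs to $Z_r$ exactly when it solves (2) for some $p$ with $h(x,p)=0$. The proof of Lemma 1(b) confines such $p$ to $[p_{\rm lo},p_{\rm hi}]$, so $Z_r$ is compact. It is non-empty, by letting $\varepsilon\to0$ in (a).

Let $\xi_\eta(p)$ solve (2) with $F$ replaced by the $\eta$-strongly monotone mapping
$$x\mapsto F(x)+h(x,p)\nabla\bar K+\eta(x-x^\circ).$$
At step $t$, take $\eta=1/t$ and a grid of mesh at most $\eta^3$ in $[p_{\rm lo},p_{\rm hi}]$. For each grid point $p$, use (5) to compute $x\in X$ within $\eta^2$ of $\xi_\eta(p)$. Announce a pair that minimizes
$$V_\eta(x,p)=|x-x^\circ|^2+2h(x,p)^2/\eta.$$

Let $x^*\in Z_r$ be nearest to $x^\circ$, with associated $p^*$, and put $x=\xi_\eta(p^*)$. Since $\bar K$ is affine, $\langle\nabla\bar K,x-x^*\rangle=h(x,p^*)$. Adding the two variational inequalities and using monotonicity gives
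$$h(x,p^*)^2+\eta\langle x-x^\circ,x-x^*\rangle\le0.$$
Hence $V_\eta(x,p^*)\le|x^*-x^\circ|^2$.

Both $\xi_\eta$ and $V_\eta$ are $O(1/\eta)$-Lipschitz on the relevant compact sets. The announced pair therefore satisfies
$$V_\eta\le\operatorname{dist}(x^\circ,Z_r)^2+O(\eta).$$
In particular, $h\to0$ along the announcements. Passing to the limit in the variational inequality shows that every cluster point of the announced strategies belongs to $Z_r$. The last bound shows that it is nearest to $x^\circ$.

The nearest point is unique if $x^\circ\in Z_r$. It is also unique wherever $\operatorname{dist}(\cdot,Z_r)^2$ is differentiable, because the gradient there equals $2(x^\circ-x^*)$ for every nearest point $x^*$. By Rademacher's theorem, this covers almost every $x^\circ$. ∎
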